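# QUANTUM BRANCHING PARTICLE FILTERS: BAYES FACTORS FOR STABLE MODELS IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter spends order $n^2/\varepsilon^2$ signal simulations to find the marginal likelihood of $n$ informative observations to relative accuracy $\varepsilon$. We construct a quantum counterpart of Kouritzin's branching particle filter. The signal lives on a finite, possibly huge, set and its simulator is assumed to run coherently. Suppose the $\chi^2$ divergence of every smoothing marginal from the corresponding filter is at most a known number $\kappa-1$. Then $O(n\sqrt\kappa/\varepsilon)+\widetilde O(n\kappa^{5/2})$ queries to the model suffice. For $\kappa\ge2$, every quantum algorithm needs $\Omega(n\sqrt\kappa/\varepsilon)$ queries in the worst case and every classical one needs $\Omega(n^2\kappa/\varepsilon^2)$. Hence, for fixed $\kappa$ and up to logarithms, the speed-up is quadratic in both horizon and accuracy, and it is optimal. It also holds for the total number of operations, without quantum random access memory. For fixed $\kappa$ and accuracy, tracking and model selection can be done online at polylogarithmic amortized cost per observation.

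*Mathematics Subject Classification.* Primary 60G35; Secondary 65C05, 68Q12, 62M20.

*Key words and phrases.* Particle Filter, Branching Process, Bayes Factor, Quantum Walk, Query Complexity.

## 1. Introduction

Tracking and Bayesian model selection both come down to computing an unnormalized filter. We use the setting of Kouritzin (2017), with states stored as bit strings. The signal $X$ is a Markov chain on $E=\{0,1\}^b$ with initial law $\pi_0$ and kernel $K$. The observations are $Y_t=h(X_{t-1})+\xi_t$, where the $\xi_t$ are independent of each other and of $X$, and have a strictly positive, bounded density $g$.

The record $Y_1,\dots,Y_n$ is fixed throughout. Put $\alpha_t(x)=g(Y_t-h(x))/g(Y_t)$ and, for $s\le t$,

$$K_{s,t}f(x)=E\Big[f(X_t)\prod_{j=s+1}^t\alpha_j(X_{j-1})\,\Big|\,X_s=x\Big],\qquad H_{s,t}=K_{s,t}1,$$

where only the signal is averaged. The *unnormalized filter* is $\sigma_t=\pi_0K_{0,t}$ and the *filter* is $\pi_t=\sigma_t/\sigma_t(1)$. The *Bayes factor* between two signal models is the ratio of their values of $\sigma_n(1)$.

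The difficulty of a model is measured by

$$\chi_{s,t}=\frac{\pi_s(H_{s,t}^2)}{\pi_s(H_{s,t})^2},\qquad V_t=\sum_{s=0}^t\chi_{s,t}.\tag{1.1}$$

Here $\chi_{s,t}-1$ is the $\chi^2$ divergence from $\pi_s$ of the law of $X_s$ given $Y_1,\dots,Y_t$. We call the model and record **$\kappa$-stable** if $\chi_{s,t}\le\kappa$ for all $s\le t\le n$.

For example, suppose $K(x,\cdot)\le cK(x',\cdot)$ and $\alpha_t(x)\le c'\alpha_t(x')$ for all $x,x',t$. Then $H_{s,t}(x)\le cc'H_{s,t}(x')$, so $\kappa=cc'$ will do. With Cauchy noise, $c'$ depends only on $\sup|h|$ and the noise scale. Our proofs use only (1.1), and never mixing or reversibility.

### 1.1. Background.

Since Gordon et al. (1993), $\sigma_n$ has usually been computed with particles. Under mixing conditions, $N$ particles estimate $\sigma_n(1)$ with relative variance $O(n/N)$ once $N$ is of order $n$ (Cérou et al. (2011)). The work is therefore quadratic in $n$ and, as Jacob (2015) points out, likelihood estimation is not online. Kouritzin (2017) reduces the running time by individual branching, in which a particle needs only its own weight and one shared number, the average weight $\mathbb A_t$. That property is our starting point.

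Quantum computers estimate means quadratically faster than classical ones (Brassard et al. (2002), Montanaro (2015), Kothari and O'Donnell (2023)). This has been applied to inference by Low et al. (2014) and to Feynman–Kac functionals in arXiv:2612.20143. Those methods accelerate rejection or importance sampling of whole trajectories. That cost is typically exponential in $n$, and so is its square root. Particle filters avoid the exponential by copying good particles, and a superposition cannot be copied.

Polynomial bounds are known when more is supplied.

- Cornelissen and Hamoudi (2023) estimate a product of $n$ ratios with $\widetilde O(n^{3/2}/\varepsilon)$ reflections about the intermediate distributions. The reflections come from reversible Markov chains, which a forward simulator does not provide.
- Tree size estimation (Ambainis and Kokainis (2017)) needs the tree, and hence the branching thresholds, to be specified beforehand.
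- Linear system methods (Berry (2014)) need the normalization and operator norm bounds on the propagators.

To our knowledge, a quadratic speed-up over particle filters in both $n$ and $\varepsilon$ has not been obtained before.

Several of our tools are borrowed. Walks on a weighted tree of partial samples go back to Sinclair and Jerrum (1989). Golowich et al. (2026) relate such walks to particle filters and use a $\chi^2$ condition like ours. The scattering and electrical views of quantum walks come from Farhi et al. (2008), Belovs (2013) and Higuchi et al. (2020). Our terminal phase is that of Kothari and O'Donnell (2023). The use of a stationary vector that is never prepared, with pipelining and components run at different rates, is the transducer method of Belovs et al. (2024). The memory schedule is in the spirit of Pippenger and Fischer (1979).

There are two new ingredients. One is an exact representation of $\sigma_n(f)$ as a scattering phase, at a cost governed by the particle filter variance (1.1). The other is a filter that finds all $n$ unknown normalizations in nearly linear total time.

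### 1.2. Motivation.

The worst-case numbers of queries over $\kappa$-stable models, for fixed $\kappa\ge2$, are as follows.

| Task | Any classical algorithm | Any quantum algorithm | This paper |
|---|---|---|---|
| $\sigma_n(1)$ to relative error $\varepsilon$ | $\Omega(n^2/\varepsilon^2)$ | $\Omega(n/\varepsilon)$ | $O(n/\varepsilon)+\widetilde O(n)$ |
| All $\sigma_t(1)$, $t\le n$, to a small fixed relative error | $\Omega(n^2)$ | $\Omega(n)$ | $\widetilde O(n)$, online |

For an arbitrary model, the cost is $O(\sqrt{nV_n}/\varepsilon)$ once $V_n$ and the normalizations are known within a factor of two.

### 1.3. Notation.

- $D(t)$ is the largest power of two dividing $t\ge1$. Note that $\sum_{t=1}^LD(t)\le L(\lfloor\log_2L\rfloor+1)$.
- $t^-=t-D(t)$, and $C(t)=\{t,t^-,t^{--},\dots\}\setminus\{0\}$.
- $\ell=\lfloor\log_2n\rfloor+2$, so $|C(t)|\le\ell-1$ for $t\le n$.
- $f$ is a real function on $E$ with $|f|\le1$, and $\varepsilon,\eta,\delta\in(0,\frac12]$.
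- $O$ and $\Omega$ hide absolute constants. $\widetilde O$ also hides powers of the logarithms of the parameters.

### 1.4. Computer Specifications.

A *head* register holds a state and a *cell* register receives the simulator's scratch work. We are given a unitary $U$ with

$$U|x\rangle|0\rangle=\sum_{x'}\sqrt{K(x,x')}\,|x'\rangle|x,w_{x,x'}\rangle,\tag{1.2}$$

where the $w_{x,x'}$ are arbitrary unit vectors. We are also given a unitary of this form with $\pi_0$ in place of $K(x,\cdot)$. Any classical circuit that simulates a step from random bits yields such a unitary. This is the usual access model for quantum Monte Carlo.

A *query* is one use of one of these unitaries or its inverse, possibly controlled, or one evaluation of $h$ or $f$. A classical query is one draw from $\pi_0$ or from a chosen $K(x,\cdot)$, or one evaluation.

An *operation* is a query, a controlled swap of two registers, or arithmetic on a constant number of words, including evaluation of $g$ and rotation of a qubit by a computed angle. Arithmetic is taken to be exact, as in the analysis of classical particle filters. Memory cannot be addressed in superposition at unit cost.

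### 1.5. Layout.

Section 2 recalls the classical filters. Section 3 gives the quantum algorithms and their guarantees, and Section 4 proves the lower bounds. Operations are counted in Appendix A. The upper bounds are proved in Appendix B.

## 2. Resampled and Branching Particle Filters

### 2.1. Bootstrap Filter.

With multinomial resampling and independently moving offspring, the relative error in $\sigma_n(1)$ is asymptotically normal as $N\to\infty$, with variance $(V_n-n-1)/N$ (Del Moral (2004), Chapter 9). When the observations are informative, $V_n-n-1$ is comparable to $V_n$. Accuracy $\varepsilon$ then costs order $nV_n/\varepsilon^2$ queries.

### 2.2. Branching Filter.

In the completely resampled form of Kouritzin's filter, each particle at time $t$ has weight $\mathbb A_t\approx\sigma_t(1)$. A particle at $x$ has on average

$$\alpha_{t+1}(x)\,\mathbb A_t/\mathbb A_{t+1}\tag{2.1}$$

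offspring. If the *levels* $\mathbb A_t$ are frozen, the particles do not interact and their mean evolution is linear. We will use the square root of (2.1) as an amplitude gain.

Two difficulties remain. A gain above one is not unitary, and the levels are unknown. Subsection 3.1 deals with the first and Subsection 3.2 with the second.

## 3. Quantum Branching Particle Filters

### 3.1. Coherent Branching.

Fix times $s<t$, positive levels $a_s,\dots,a_t$ and a number $\lambda>0$. Fix also an initial law $\mu$, which is either $\pi_0$ or the empirical measure of $N$ stored particles.

Put $m=t-s+1$. Let $\mathcal H$ be the space of the head and cells $0,\dots,m-1$, and let $F_0\in\mathcal H$ be the blank state. Functions on $E$ act on $\mathcal H$ by multiplication on the head.

For $e\ge1$, let $U_e$ be $U$ acting on the head and cell $e$. Let $U_0$ act on the head and cell $0$ as in (1.2), with $\mu$ in place of $K(x,\cdot)$. Set

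$$c_0=1,\qquad c_e^2=\lambda/a_{s+e-1}\quad(0<e<m),\qquad c_m^2=1/a_t,$$

$$d_0=c_1,\qquad d_e(x)=\frac{c_{e+1}}{c_e}\sqrt{\alpha_{s+e}(x)}\quad(0<e<m).$$

Define $T_e=U_ed_e$ on the subspace where cell $e$ is blank. This map need not be an isometry. However, the reflection $\mathsf R_e$ of $\mathcal H\oplus\mathcal H$ about its graph $\{(v,T_ev)\}$ is unitary, and it costs $O(1)$ queries however large $d_e$ is.

Arrange *nodes* $0,\dots,m-1$ in a line. Node $e$ has a left *port* on edge $e$ and a right port on edge $e+1$. A port on edge $e$ consists of $D_e$ *slots*, each an orthogonal copy of $\mathcal H$. We take $D_0=D_m=1$. For $0<e<m$ we take either $D_e=1$ (*plain delays*) or $D_e=D(e)$ (*dyadic delays*). Plain delays minimize queries, while dyadic delays make memory access cheap.

The *entrance* is the left port of node $0$ and the *exit* is the right port of node $m-1$. A *reservoir* is a further collection of $J$ slots, where $J\ge m$ is a power of two.

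**Initialize:** Put $F_0/\sqrt J$ in every slot of a reservoir, and zero elsewhere.

**Repeat:** for rounds $k:=1,\dots,J$ do

1. Branch: at each node $e$, apply $\mathsf R_e$ to the first slots of its two ports.
2. Rotate: shift the slots of each port cyclically by one.
3. Exchange: for each $0<e<m$ with $D_e$ dividing $k$, swap the two ports on edge $e$, slot by slot.
4. Boundary: apply one of the following two rules.

*Sampling rule.* Swap the entrance with slot $k$ of the reservoir. Swap the exit with slot $k$ of a second, initially empty, reservoir.

*Phase rule with $y$ passes.* Here the state space contains $y$ orthogonal copies of the line, and steps 1–3 act on all of them. Multiply every exit by $(1-if)/(1+if)$. Then move contents one place around the cycle

$$\text{reservoir slot }k\to\text{entrance }1\to\dots\to\text{entrance }y\to\text{reservoir slot }k.$$

Slots and copies are values of index registers. Only one head and $m$ cells are physically present, and a round costs $O(1)$ queries (Appendix A).

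Write $z=\mu(H_{s,t})/a_t$, $z_f=\mu(K_{s,t}f)/a_t$ and

$$W_\mu=2(1+z)^2+2\sum_{u=s}^{t-1}D_{u-s+1}\left[\frac{\lambda\,\mu(H_{s,u})}{a_u}+\frac{a_u\,\mu K_{s,u}(H_{u,t}^2)}{\lambda a_t^2}\right].\tag{3.1}$$

**Proposition 1.** *Suppose a number $W\ge\max\{m,\;W_\mu/(1+z_f^2)\}$ is given.*

*(a) For any power of two $M$, $O(MW)$ rounds determine $2\arctan z_f$ to within $2\pi/M$, modulo $2\pi$, with probability at least $3/4$.*

*(b) Let $f=1$ and $0<\gamma\le1$. Then $O(W/\gamma^2)$ rounds produce a state within distance $\gamma$ of a unit vector with the following property. It is found in the second reservoir with probability $4z/(1+z)^2$, and in that case its head has law $\mu K_{s,t}/\mu(H_{s,t})$.*

### 3.2. Quantum Branching Filter.

Computing each level from time $0$ would cost order $n^2$ queries. Instead, we keep small classical particle clouds and produce the cloud at time $t$ from the cloud at $t^-$ in one coherent step. Each cloud then carries the noise of at most $\ell$ samplings rather than $t$.

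Given $n,\kappa,\eta,\delta$, put

$$\beta=\frac{\eta}{6\ell},\qquad\rho=\frac1{100\ell},\qquad N=\left\lceil\frac{64\kappa\ell^2}{\rho\beta^2}\right\rceil,\qquad R=\left\lceil\frac{\log(2n/\delta)}{\rho^2}\right\rceil.$$

There are $R$ replicas, indexed by $r$. The symbol $\operatorname{med}$ denotes a median over replicas.

**Initialize:** $\mathbb A_0:=1$. Each $\mu_0^r$ is the empirical measure of $N$ independent samples of $\pi_0$.

**Repeat:** for $t:=1,\dots,n$, with $s:=t^-$, do

1. Average Weight: $a_u:=\mathbb A_u/\mathbb A_s$ for $s\le u<t$, and $a_t:=a_{t-1}\operatorname{med}\mu_{t-1}^r(\alpha_t)$.
2. Correct Level: for each $r$, use Proposition 1(a) with $f=1$ to estimate $\mu_s^r(H_{s,t})/a_t$. Take $M$ of order $1/\beta$, take the median of $O(\log(1/\rho))$ runs, and clip it to $[\frac13,3]$. Call the result $\hat z^r$. Set $\mathbb A_t:=\mathbb A_sa_t\operatorname{med}\hat z^r$.
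3. Branch: for each $r$, run Proposition 1(b) from $\mu_s^r$ independently $3N$ times, with $\gamma=\rho/(2\sqrt{3N})$. Let $\mu_t^r$ be the empirical measure of the first $N$ heads found in the second reservoir. Fill any shortfall arbitrarily.
4. Estimate $\sigma_t(1)$ by $\mathbb A_t$ and $\pi_t(f)$ by $\mathbb P_t(f):=\operatorname{med}\mu_t^r(f)$.

Steps 2 and 3 use dyadic delays, $\lambda=\sqrt\kappa$ and $W=100\sqrt\kappa\,D(t)\ell/\rho$.

**Remark 1.** *Step 1 is the average weight calculation of the classical branching filter. On its own, it would accumulate $t$ errors, and Step 2 removes them. Step 3 samples an entire stretch of the signal conditionally on its observations. No quantum state is kept from one observation to the next.*

### 3.3. Accuracy and Cost.

The access model of Subsection 1.4 is assumed throughout. The first result needs no stability, but takes rough levels as input.

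**Theorem 1.** *Suppose we are given $V\ge V_n$ and numbers $a_t$ with $\frac12\le a_t/\sigma_t(1)\le2$ for $0\le t\le n$. Then*

$$O\big(\sqrt{nV}\,\varepsilon^{-1}\log(1/\delta)\big)$$

*queries produce an estimate $\mathbb S$ such that*

$$P\big(|\mathbb S-\sigma_n(f)|\le\varepsilon\,\sigma_n(1)\big)\ge1-\delta.\tag{3.2}$$

The second result supplies the levels.

**Theorem 2.** *Suppose the model and record are $\kappa$-stable, with $\kappa$ and $n$ known. With probability at least $1-\delta$, the quantum branching filter satisfies*

$$\left|\frac{\mathbb A_t}{\sigma_t(1)}-1\right|\le\eta\quad\text{and}\quad|\mathbb P_t(f)-\pi_t(f)|\le\eta\qquad\text{for all }1\le t\le n.$$

*Its output at time $t$ uses only $Y_1,\dots,Y_t$. In total, it makes $\widetilde O(n\kappa^{5/2}\eta^{-4})$ queries and $\widetilde O(n\kappa^{7/2}\eta^{-6})$ operations.*

**Corollary 1.** *Without given levels, (3.2) can be achieved at the following costs.*

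*(i) For a $\kappa$-stable model and record, with $\kappa$ known,*

$$O\big(n\sqrt\kappa\,\varepsilon^{-1}\log(1/\delta)\big)+\widetilde O(n\kappa^{5/2})\quad\text{queries}.$$

*A variant uses $\widetilde O(n\sqrt\kappa/\varepsilon+n\kappa^{7/2})$ operations in all.*

*(ii) For any model and record, given $V\ge\max_{t\le n}V_t$ and $\Lambda\ge2$ with $|\log\alpha_t|\le\Lambda$ for all $t$,*

$$\widetilde O\big(\sqrt{nV}\,(\varepsilon^{-1}+n\log\Lambda)\big)\quad\text{queries}.$$

**Remark 2.** *Applying (3.2) with $f=1$ to two models gives their Bayes factor to relative error $4\varepsilon$. Applying it to $f$ and to $1$ gives $\pi_n(f)$ to within $4\varepsilon$. None of the query bounds involves the size of $E$.*

**Remark 3.** *The bound in (ii) is the square root of $nV/\varepsilon^2$, up to logarithms, when $\varepsilon\le1/n$. We do not know whether the square root is attainable for all models at constant accuracy. Nor do we claim that the powers of $\kappa$ and $\eta$ in Theorem 2 are optimal.*

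## 4. Comparison with Other Algorithms

Kouritzin (2017) compares methods by the *Bootstrap Factor*, the ratio of the bootstrap filter's cost to that of a competitor at equal error. We make the corresponding worst-case comparison against all algorithms, with cost measured in queries.

**Theorem 3.** *Let $\kappa\ge2$ and $\varepsilon\le1/24$. Suppose an algorithm makes at most $q$ queries and, for every $\kappa$-stable model and record, estimates $\sigma_n(1)$ to relative error $\varepsilon$ with probability at least $2/3$. Then*

$$q\ge\frac{n\sqrt\kappa}{36\,\varepsilon}\quad\text{if it is quantum},\qquad q\ge\frac{n^2\kappa}{1296\,\varepsilon^2}\quad\text{if it is classical}.$$

*This remains true if levels as in Theorem 1 are supplied.*

*Proof.* Take $E=\{0,1\}$, $Y_t\equiv0$ and $h(1)=0$. Put $p=1/\kappa$. Since $g$ is integrable, we can choose $h(0)$ so that $\tau=g(-h(0))/g(0)\le p$. Then $\alpha_t(1)=1$ and $\alpha_t(0)=\tau$.

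Consider two models in which the $X_t$ are independent Bernoulli variables, with parameters $p$ and $p'=p(1+12\varepsilon/n)\le3/4$. For $s<t$, $H_{s,t}$ is proportional to $\alpha_{s+1}\le1$. Hence $\chi_{s,t}\le1/\pi_s(\alpha_{s+1})\le\kappa$ in both models.

The ratio of their values of $\sigma_t(1)$ is the $t$-th power of

$$1+\frac{(p'-p)(1-\tau)}{p+(1-p)\tau}\in\left[1+\frac{3\varepsilon}n,\;1+\frac{12\varepsilon}n\right].$$

This ratio never exceeds $e^{1/2}<2$, so one set of levels serves both models. At $t=n$ it is at least $1+3\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. The two output laws must therefore differ by at least $1/3$ in total variation.

*Quantum case.* Realize (1.2) by swapping head and cell and rotating the head by $\arcsin\sqrt p$ or $\arcsin\sqrt{p'}$. The two unitaries differ in norm by at most

$$(p'-p)/\sqrt p=12\varepsilon/(n\sqrt\kappa).$$

Replacing the queries one at a time, as in Bennett et al. (1997), shows that the final states differ by at most $q$ times this amount. The first bound follows.

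*Classical case.* Each draw contributes relative entropy at most

$$\frac{(p'-p)^2}{p(1-p)}\le\frac{288\,\varepsilon^2}{\kappa n^2}.$$

Pinsker's inequality requires a total of at least $2/9$, which gives the second bound. $\square$

**Remark 4.** *Since $\sigma_n(1)$ is the Bayes factor against pure noise, these are lower bounds for model selection. The two models have $V_n\le(n+1)\kappa$, so the order $\sqrt{nV}/\varepsilon$ in Theorem 1 is optimal whenever $V\ge2(n+1)$.*

## 5. Conclusions

For $\kappa$-stable models with a fixed, known $\kappa\ge2$ and a coherent simulator:

1. The worst-case quantum cost of a Bayes factor is $n/\varepsilon$, up to logarithms. The classical query cost is at least of order $n^2/\varepsilon^2$.
2. The saving holds for all operations, and not only for queries.
3. At a small fixed accuracy, tracking and model selection can be done together at polylogarithmic amortized cost per observation. Classical model selection needs order $n$ queries per observation in the worst case.

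These are asymptotic results for an error-free quantum computer. The constants and logarithmic factors are large and have not been optimized.

## 6. Appendix A: Algorithmic Operations

**The reflection.** Let one qubit distinguish the two ports of a node. Apply $U_e^{-1}$ on the right port. The graph of $T_e$ becomes the span of the vectors

$$\big(|\text{left}\rangle+d_e(x)|\text{right}\rangle\big)\,|x\rangle\,|0\rangle,$$

with the other cells arbitrary. If cell $e$ is blank, reflect the port qubit about $(1,d_e(x))$. Otherwise multiply by $-1$. Then apply $U_e$ on the right port.

This implements $\mathsf R_e$. Computing and uncomputing $d_e(x)$ takes two evaluations of $h$. If cell $e$ is first brought to a fixed position, controlled on the node index, one circuit serves all nodes $e\ge1$, and a second serves node $0$. Steps 2–4 only permute indices and apply the exit phase. Hence a round costs $O(1)$ queries.

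When $\mu$ is a stored cloud, $U_0$ prepares a uniform index in cell $0$ and copies the indexed particle to the head. This takes $O(N)$ operations and no queries.

**Memory access.** Attach the read-only data $Y_{s+e}$ and $c_{e+1}/c_e$ to cell $e$, and pad the number of cells to a power of two. When the node index is $e$, keep the cells in the order produced by the following *stages*, applied from the highest bit of $e$ to the lowest.

> Stage $j$: if bit $j$ of $e$ is one, swap positions $[0,2^j)$ with positions $[2^j,2^{j+1})$.

In this order, cell $e$ is at position $0$, as the reflection requires. Regard the two reservoirs as belonging to nodes $0$ and $m-1$. Then only step 3 changes the node index.

If $D(e)=2^j$, the indices $e-1$ and $e$ agree in all bits above $j$. To exchange ports on all such edges, undo stages $0,\dots,j$, permute the indices, and redo these stages. This takes $O(2^j)$ operations. With dyadic delays it is needed once every $2^j$ rounds.

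Summing over $j$, a round with dyadic delays costs $O(\log m)$ operations on average, plus $O(N)$ if $\mu$ is a stored cloud. Writing the $m$ cells at the start is absorbed because $J\ge m$.

## 7. Appendix B: Proofs of the Upper Bounds

### 7.1. Proof of Proposition 1.

*Forward and backward vectors.* Define $F_{e+1}=T_eF_e$. For $e\ge1$, write $u=s+e-1$ and put

$$B_e=(c_m/c_e)^2\,(K_{u,t}f)\,F_e,\qquad B_0=z_fF_0.$$

The cell in (1.2) records the old state. Therefore, for every function $\varphi$ on $E$,

$$T_e^*\varphi T_e=d_e^2\,K\varphi\quad(e\ge1),\qquad T_0^*\varphi T_0=c_1^2\,\mu(\varphi).$$

It follows that

$$\langle F_e,\varphi F_e\rangle=c_e^2\,\mu K_{s,u}(\varphi)\quad(e\ge1),\qquad B_e=T_e^*B_{e+1}\quad(0\le e<m).\tag{7.1}$$

Also $B_m=fF_m$ and $\|F_m\|^2=z$. Since $|K_{u,t}f|\le H_{u,t}$, comparison with (3.1) gives

$$2\sum_{e=0}^mD_e\big(\|F_e\|^2+\|B_e\|^2\big)\le W_\mu.\tag{7.2}$$

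The pair $(F_e,F_{e+1})$ lies in the graph of $T_e$. By (7.1), the pair $(B_e,-B_{e+1})$ is orthogonal to that graph. Hence, for every complex $\zeta$,

$$\mathsf R_e\big(F_e+\zeta B_e,\;F_{e+1}-\zeta B_{e+1}\big)=\big(F_e-\zeta B_e,\;F_{e+1}+\zeta B_{e+1}\big).\tag{7.3}$$

*A stationary vector.* Call the two vectors on the left of (7.3) the *incoming* values of the ports of node $e$, and those on the right their *outgoing* values. On an inner edge, the outgoing value of either port is the incoming value of the other.

Load every slot of the line with the incoming value of its port. Suppose the boundary rule restores the incoming values at the entrance and exit in each round. During $D_e$ consecutive rounds, each slot of a port on edge $e$ is first exactly once, and is then changed from incoming to outgoing. The exchange that follows refills both ports with incoming values.

By induction on the rounds, (7.3) applies at every node in every round. Since every $D_e$ divides $J$, the line is back in its initial state after $J$ rounds. For $|\zeta|=1$, the squared norm of this state is at most $W_\mu$, by (7.2) and the parallelogram law.

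The algorithm does not prepare this vector. However, if a unitary $\mathcal U$ maps $v\oplus w$ to $v'\oplus w$, then

$$\|\mathcal U(v\oplus0)-v'\oplus0\|\le2\|w\|.\tag{7.4}$$

*Part (b).* Take $f=1$ and $\zeta=1$, and divide the loaded vector by $(1+z)\sqrt J$. The incoming values at the entrance and exit are then $F_0/\sqrt J$ and $0$. These are exactly what the sampling rule supplies from the reservoirs.

After $J$ rounds, the slots of the two reservoirs hold

$$\frac{1-z}{1+z}\,\frac{F_0}{\sqrt J}\qquad\text{and}\qquad\frac2{1+z}\,\frac{F_m}{\sqrt J},$$

respectively. By (7.1), this is a unit vector with the stated property. By (7.4), the actual final state is within $2\sqrt{W/J}$ of it. Take $J\ge4W/\gamma^2$.

*Part (a).* Take $\zeta=i$. The outgoing value at the exit is $(1+if)F_m$. The phase rule turns it into the incoming value $(1-if)F_m$.

At the entrance, the incoming value is $(1+iz_f)F_0$ and the outgoing value is $\omega$ times this, where

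$$\omega=\frac{1-iz_f}{1+iz_f}=e^{-2i\arctan z_f}.$$

For $1\le j\le y$, load copy $j$ with the incoming values multiplied by $\omega^{j-1}/((1+iz_f)\sqrt J)$. After branching, entrance $j$ holds $\omega^jF_0/\sqrt J$. The cyclic move therefore restores every entrance and leaves $\omega^yF_0/\sqrt J$ in reservoir slot $k$.

By (7.4), the $J$ rounds multiply the actual initial state by $\omega^y$, up to an error of norm at most $2\sqrt{yW/J}$.

Now hold $y$ in a uniform superposition over $\{1,\dots,M\}$ and take $J\ge1600MW$. Up to an error of norm $1/20$, the $y$ register ends in the state $M^{-1/2}\sum_y\omega^y|y\rangle$.

Measuring this state in the Fourier basis gives the argument of $\omega$ to within $2\pi/M$ with probability at least $8/\pi^2$ (Brassard et al. (2002), Theorem 11). Finally, $8/\pi^2-1/20>3/4$. $\square$

### 7.2. Proof of Theorem 1.

Use Proposition 1(a) with $s=0$, $t=n$, $\mu=\pi_0$, plain delays and $\lambda=\sqrt{V/n}$. Then $z\le2$, and

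$$\frac{\mu(H_{0,u})}{a_u}\le2,\qquad\frac{a_u\,\sigma_u(H_{u,n}^2)}{a_n^2}\le8\chi_{u,n}.$$

So we may take $W=18+20\sqrt{nV}$.

We have $|z_f|\le2$, and $\theta\mapsto\tan(\theta/2)$ is Lipschitz on compact subsets of $(-\pi,\pi)$. Hence some $M=O(1/\varepsilon)$ gives $z_f$ to within $\varepsilon/2$ with probability at least $3/4$. Multiply by $a_n$ and take the median of $O(\log(1/\delta))$ independent runs. $\square$

### 7.3. Ideal Clouds.

Let $\tilde\mu_0$ be the empirical measure of $N$ independent samples of $\pi_0$. Given the earlier clouds, let $\tilde\mu_t$ be the empirical measure of $N$ independent samples of $\tilde\mu_{t^-}K_{t^-,t}/\tilde\mu_{t^-}(H_{t^-,t})$. The law of these clouds does not involve any levels.

**Lemma 1.** *Assume $\kappa$-stability. Fix $s\le t\le n$, a function $|f|\le1$ and a function $\varphi\ge0$. With probability at least $1-\rho$,*

$$|\tilde\mu_s(K_{s,t}f)-\pi_s(K_{s,t}f)|\le\beta\,\pi_s(H_{s,t})\qquad\text{and}\qquad\tilde\mu_s(\varphi)\le\frac3\rho\,\pi_s(\varphi).$$

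*Proof.* List $C(s)\cup\{0\}$ as $0=t_0<\dots<t_k=s$, so that $k+1\le\ell$. Define unnormalized measures by

$$\widehat\Gamma_0=\pi_0,\qquad\Gamma_j=\widehat\Gamma_j(1)\,\tilde\mu_{t_j},\qquad\widehat\Gamma_{j+1}=\Gamma_jK_{t_j,t_{j+1}}.$$

Given the earlier clouds, $\Gamma_j$ has mean $\widehat\Gamma_j$. Thus both have expectation $\sigma_{t_j}$.

For a time $u$ and a function $|\psi|\le1$, the variables

$$\Delta_j^{u,\psi}=\frac{(\Gamma_j-\widehat\Gamma_j)(K_{t_j,u}\psi)}{\sigma_u(1)},\qquad t_j\le u,$$

are martingale differences. Their conditional variances are at most

$$\frac{\widehat\Gamma_j(1)\,\widehat\Gamma_j(H_{t_j,u}^2)}{N\sigma_u(1)^2}.$$

Let $I_j$ be the indicator of the predictable event $\widehat\Gamma_j(1)\le2\sigma_{t_j}(1)$. Then

$$E\Big(\sum_{j:\,t_j\le u}I_j\Delta_j^{u,\psi}\Big)^2\le\frac2N\sum_{j:\,t_j\le u}\chi_{t_j,u}\le\frac{2\ell\kappa}N.$$

Apply Chebyshev's inequality to the pairs $(u,\psi)=(t_1,1),\dots,(t_k,1),(t,f)$, of which there are at most $\ell$. Outside an event of probability $32\ell^2\kappa/(N\beta^2)\le\rho/2$, all the corresponding sums are at most $\beta/4$ in absolute value.

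In that case every $I_j$ equals one. Indeed, $I_0=1$. If $I_0=\dots=I_{j-1}=1$ then, because $\Delta_j^{t_j,1}=0$,

$$\left|\frac{\widehat\Gamma_j(1)}{\sigma_{t_j}(1)}-1\right|=\Big|\sum_{j'\le j}I_{j'}\Delta_{j'}^{t_j,1}\Big|\le\frac\beta4,$$

so $I_j=1$.

Consequently $\Gamma_k(1)/\sigma_s(1)$ is within $\beta/4$ of $1$, and $\Gamma_k(K_{s,t}f)/\sigma_t(1)$ is within $\beta/4$ of $\pi_t(f)$. Dividing the second quantity by the first gives the first claim.

By Markov's inequality, $\Gamma_k(\varphi)\le(2/\rho)\sigma_s(\varphi)$ outside a further event of probability $\rho/2$. Dividing by $\Gamma_k(1)\ge\frac34\sigma_s(1)$ gives the second claim. $\square$

### 7.4. Proof of Theorem 2.

For each $t$, write $s=t^-$ and $q_u=\sigma_u(1)/\sigma_s(1)$. Define the nonrandom function

$$\varphi_t=\sum_{u=s}^{t-1}D(u-s+1)\left[\frac{H_{s,u}}{q_u}+\frac{q_u\,K_{s,u}(H_{u,t}^2)}{\kappa\,q_t^2}\right].$$

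The bracket has $\pi_s$-mean $1+\chi_{u,t}/\kappa\le2$. Hence $\pi_s(\varphi_t)\le2D(t)\ell$.

We construct ideal clouds $\tilde\mu_t^r$ alongside the actual ones, starting from $\tilde\mu_0^r=\mu_0^r$.

*One step.* Call replica $r$ *ready* at time $t$ if $\mu_s^r=\tilde\mu_s^r$ and

$$\tfrac12\le a_u/q_u\le2\quad(s\le u\le t),\tag{7.5}$$

$$|\tilde\mu_s^r(H_{s,t})-q_t|\le\beta q_t,\qquad\tilde\mu_s^r(\varphi_t)\le6D(t)\ell/\rho.\tag{7.6}$$

Readiness is determined before Step 2. For a ready replica, $z\in[\frac13,3]$, and (3.1) gives

$$W_\mu\le32+16\sqrt\kappa\,\tilde\mu_s^r(\varphi_t)\le100\sqrt\kappa\,D(t)\ell/\rho.$$

So Proposition 1 applies. With suitable absolute constants in Step 2, $|\hat z^r-z|\le\beta/2$ except with conditional probability $\rho$. When this holds,

$$|a_t\hat z^r-q_t|\le2\beta q_t.\tag{7.7}$$

In Step 3, each of the $3N$ final states has inner product of modulus at least $1-\gamma^2/2$ with its ideal version. The two product states are therefore within trace distance

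$$\sqrt{1-(1-\gamma^2/2)^{6N}}\le\sqrt{3N}\,\gamma=\rho/2.$$

Each ideal attempt succeeds with probability $4z/(1+z)^2\ge3/4$. By Hoeffding's inequality, fewer than $N$ succeed with probability at most $e^{-N}\le\rho/2$. Hence the conditional law of $\mu_t^r$ is within $\rho$ in total variation of the law required for $\tilde\mu_t^r$.

Couple the two maximally for ready replicas, and independently for the others. Do this independently across replicas, given the past. Each new ideal cloud then has its prescribed law given the entire past. The $R$ ideal sequences are therefore independent copies of the one in Subsection 7.3, although the actual replicas share their levels.

*Counting failures.* Say that replica $r$ *slips* at $t$ if it is ready but either (7.7) fails or $\mu_t^r\ne\tilde\mu_t^r$. Given the past, slips are independent across replicas and have probability at most $2\rho$ each.

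Say that $r$ is *bad* at $t$ unless (7.6) holds together with

$$|\tilde\mu_{t-1}^r(\alpha_t)-\pi_{t-1}(\alpha_t)|\le\beta\,\pi_{t-1}(\alpha_t),\qquad|\tilde\mu_t^r(f)-\pi_t(f)|\le\beta.\tag{7.8}$$

Three applications of Lemma 1 show that this has probability at most $3\rho$. These events are independent across replicas.

By Hoeffding's inequality, with probability at least $1-2ne^{-2\rho^2R}\ge1-\delta$, at every time at most $3\rho R$ replicas slip and at most $4\rho R$ are bad. We work on this event.

Call a replica *clean* on a set of times if it neither slips nor is bad at any of them. At least $(1-14\rho\ell)R>R/2$ replicas are clean on $C(t-1)\cup C(t)$.

*Induction.* We claim that, for every $t$,

$$\left|\log\frac{\mathbb A_t}{\sigma_t(1)}\right|\le3\beta\,|C(t)|\le\frac\eta2,\tag{7.9}$$

and that $\mu_t^r=\tilde\mu_t^r$ for every replica clean on $C(t)$. This is trivial at $t=0$. Suppose it holds before time $t$.

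For $s\le u<t$, (7.9) gives $e^{-\eta}\le a_u/q_u\le e^{\eta}$. A majority of replicas have $\mu_{t-1}^r=\tilde\mu_{t-1}^r$ and satisfy (7.8). So the median in Step 1 has relative error at most $\beta$. Since $e^{\eta}/(1-\beta)<2$, condition (7.5) holds.

Now $C(t)=C(s)\cup\{t\}$, so every replica clean on $C(t)$ is ready. As it does not slip, it satisfies (7.7) and $\mu_t^r=\tilde\mu_t^r$. These replicas form a majority. Thus $\mathbb A_t/\mathbb A_s$ is within $2\beta q_t$ of $q_t$. Since $|\log(1\pm2\beta)|\le3\beta$, (7.9) follows at time $t$.

The bound on $\mathbb A_t$ in the theorem follows from (7.9). The bound on $\mathbb P_t(f)$ follows from (7.8) for the same majority.

*Cost.* Step 3 dominates. At time $t$ it uses

$$O\big(RN^2W/\rho^2\big)=\widetilde O\big(D(t)\,\kappa^{5/2}\eta^{-4}\big)$$

rounds, whatever the outcomes. Since $\sum_{t\le n}D(t)\le n\ell$, the query bound follows. By Appendix A, a round costs $O(N+\ell)=\widetilde O(\kappa\eta^{-2})$ operations on average. This gives the operation bound. $\square$

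### 7.5. Proof of Corollary 1.

(i) Run Theorem 2 with $\eta=\frac12$ and failure probability $\delta/2$. Use its levels in Theorem 1, with $V=(n+1)\kappa$ and failure probability $\delta/2$.

For the operation bound, use dyadic delays and $\lambda=\sqrt\kappa$ in the proof of Theorem 1. Then (3.1) gives $W_\mu=O(n\ell\sqrt\kappa)$, and a round costs $O(\ell)$ operations on average.

(ii) We find the levels in order, starting from $a_0=1$. Suppose $a_0,\dots,a_{t-1}$ are correct within a factor of two. Take $s=0$, $\mu=\pi_0$, $f=1$, plain delays and $\lambda=\sqrt{V/n}$. For any trial value $a_t>0$,

$$\frac{a_u\,\sigma_u(H_{u,t}^2)}{a_t^2}\le2z^2\chi_{u,t},\qquad\text{so}\qquad\frac{W_\mu}{1+z^2}\le4+8\sqrt{nV}.$$

Thus, however poor the trial value, Proposition 1(a) finds $2\arctan(\sigma_t(1)/a_t)$ to within any fixed tolerance with $O(\sqrt{nV})$ queries. This certifies one of three statements: $a_t<\sigma_t(1)$, or $a_t>\sigma_t(1)$, or $\frac12\le a_t/\sigma_t(1)\le2$.

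We know that $|\log(\sigma_t(1)/a_{t-1})|\le\Lambda+\log2$. Bisection on $\log a_t$ therefore finds a valid level in $O(\log\Lambda)$ trials. Repeat each trial $O(\log(n\Lambda/\delta))$ times and take the median, so that all trials are correct with probability at least $1-\delta/2$. Theorem 1 completes the proof. $\square$

## References

A. Ambainis and M. Kokainis (2017). Quantum algorithm for tree size estimation, with applications to backtracking and 2-player games. *Proceedings of STOC 2017*.

A. Belovs (2013). Quantum walks and electric networks. arXiv:1302.3143.

A. Belovs, S. Jeffery and D. Yolcu (2024). Taming quantum time complexity. *Quantum* **8**, 1444.

C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani (1997). Strengths and weaknesses of quantum computing. *SIAM J. Comput.* **26**, 1510–1523.

D. W. Berry (2014). High-order quantum algorithm for solving linear differential equations. *J. Phys. A* **47**, 105301.

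G. Brassard, P. Høyer, M. Mosca and A. Tapp (2002). Quantum amplitude amplification and estimation. *Contemp. Math.* **305**, 53–74.

F. Cérou, P. Del Moral and A. Guyader (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47**, 629–649.

A. Cornelissen and Y. Hamoudi (2023). A sublinear-time quantum algorithm for approximating partition functions. *Proceedings of SODA 2023*.

P. Del Moral (2004). *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications.* Springer.

E. Farhi, J. Goldstone and S. Gutmann (2008). A quantum algorithm for the Hamiltonian NAND tree. *Theory of Computing* **4**, 169–190.

N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

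N. Gordon, D. Salmond and A. F. M. Smith (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F* **140**, 107–113.

Y. Higuchi, M. Sabri and E. Segawa (2020). Electric circuit induced by quantum walk. *J. Stat. Phys.* **181**, 603–617.

P. E. Jacob (2015). Sequential Bayesian inference for implicit hidden Markov models and current limitations. arXiv:1505.04321.

R. Kothari and R. O'Donnell (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *Proceedings of SODA 2023*.

M. A. Kouritzin (2017). Residual and stratified branching particle filters. *Comput. Statist. Data Anal.* **111**, 145–165.

G. H. Low, T. J. Yoder and I. L. Chuang (2014). Quantum inference on Bayesian networks. *Phys. Rev. A* **89**, 062315.

A. Montanaro (2015). Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A* **471**, 20150301.

N. Pippenger and M. J. Fischer (1979). Relations among complexity measures. *J. ACM* **26**, 361–381.

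*Quantum estimation of Feynman–Kac functionals* (2026). Preprint, arXiv:2612.20143.

A. Sinclair and M. Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* **82**, 93–133.
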